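# Learning Ising Models with Untrusted Advice at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning an Ising model on $p$ variables to total variation error $\epsilon$, given a guess of its interaction matrix that may be arbitrarily wrong. Without such *advice*, order $p^2/\epsilon^2$ samples are needed. Suppose the advice errs arbitrarily on $s$ pairs and by $h$ in $\ell_1$-norm on the rest, where $s$ and $h$ are unknown. For every fixed bound on the width, we show that the optimal sample size is $\min\{p^2,\,p+s+h^2/\epsilon^2\}/\epsilon^2$, up to one factor of $\log p$. No high-temperature condition is needed. The main tool is a debiased estimator of the symmetrized Kullback–Leibler divergence. It also yields an identity test with $O(p\log p/\epsilon^2)$ samples, improving on a quadratic dependence on $p$. Below width 1, learning and testing take polynomial time. Above width 1, every polynomial-time identity test needs $p^{2-o(1)}$ samples unless NP = RP.

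## 1 Introduction

Ising models describe dependence among binary variables, such as the activities of a group of neurons. They are expensive to learn, since $p$ variables have order $p^2$ possible interactions. Often, however, a related model is available, for instance one fitted to the same neurons on an earlier day. We would like to collect few samples when this model is nearly right, and to remain correct when it is wrong. The learner must then use the data both to repair the old model and to decide when the repair is good enough. This is the problem of *learning with imperfect advice*.

Bhattacharyya et al. (2025a, 2025b) studied this problem for Gaussian and product distributions. They estimate the $\ell_1$-error of the advice by blockwise tests, and then solve an $\ell_1$-constrained program. Their work leaves discrete graphical models open. Without advice, Ising models of bounded width can be learned entrywise from $O(\log p)$ samples (Klivans and Meka, 2017; Wu et al., 2019), whereas learning in total variation takes $\Theta(p^2/\epsilon^2)$ (Devroye et al., 2020).

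Even exact advice has to be checked, which leads to identity testing. Daskalakis et al. (2019) gave a general test whose sample size on bounded-width models is quadratic in $p$, with improvements for special classes such as forests and high-temperature models. They also proved a linear lower bound; see also Canonne et al. (2017). Blanca et al. (2023) obtained a near-linear test using conditional samples and approximate tensorization of entropy. Bezáková et al. (2020) proved computational hardness when the width grows faster than $\log p$. We know of no subquadratic test from ordinary samples that covers all models of bounded width.

Our contribution has three parts. First, we determine the sample complexity of learning bounded-width Ising models with advice, up to a logarithmic factor. Second, we give a near-optimal identity test for the same class. The difficulty is that at low temperature, models with almost equal conditional distributions can be far apart. We overcome it by writing the divergence as a bilinear form and estimating its two factors from separate samples. Third, we show that the cost of efficient testing has a sharp threshold at width 1.

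Section 2 presents the setting and the algorithms, and Section 3 states their guarantees. Section 4 lists remaining questions. All proofs are in the supplementary materials.

## 2 Methodology

For a vector, $|\cdot|$ is the Euclidean norm. For a symmetric matrix with zero diagonal, $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the entrywise norms of its lower triangle. We write $\hat E$ for a sample average and $L=\log(ep)$, where $p\ge2$. Positive constants $c,C,c_0,C_0,\dots$ depend only on the width bound $\lambda$. Unnumbered constants may change between lines.

### 2.1 Ising models

A parameter $\theta=(A,a)$ consists of a symmetric $p\times p$ matrix $A$ with zero diagonal and a vector $a\in\mathbb R^p$. It defines
$$P_\theta(x)\propto\exp\Big(\sum_{j<i}A_{ij}x_ix_j+\sum_ia_ix_i\Big),\qquad x\in\{\pm1\}^p .$$
The *local field* is $\ell_i^\theta(x)=a_i+\sum_jA_{ij}x_j$, and $E_\theta[x_i\mid x_{-i}]=\tanh\ell_i^\theta(x)$. The models of *width* at most $\lambda$ form the convex set
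$$\Theta_\lambda=\Big\{\theta:\ |a_i|+\sum_j|A_{ij}|\le\lambda\ \text{ for all }i\Big\}.$$

We observe independent samples from $P=P_{\theta^*}$, where $\theta^*=(A^*,a^*)\in\Theta_\lambda$ and $\lambda>0$ is a known constant. Write $\ell_i^*=\ell_i^{\theta^*}$ and $E=E_{\theta^*}$. A candidate $\theta$ has a *local* and a *global* discrepancy,
$$D(\theta)=\sum_{i=1}^pE(\ell_i^*-\ell_i^\theta)^2,\qquad J(\theta)=\mathrm{KL}(P\|P_\theta)+\mathrm{KL}(P_\theta\|P).$$
Pinsker's inequality gives $\mathrm{TV}(P,P_\theta)^2\le J(\theta)/4$. The local discrepancy has no such property. For example, add a field $1/p$ to every spin of a low-temperature Curie–Weiss model. Then $D=1/p$, yet the weights of the two phases change by a constant factor.

All our algorithms start by computing the mean $\bar x$ of $100p$ samples. By Markov's inequality, with probability at least $0.99$,
$$|\bar x-Ex|\le1.\tag{1}$$
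Put $z=(1,x-\bar x)$, with coordinates indexed by $0,\dots,p$. Let $z^{(i)}$ be $z$ with coordinate $i$ set to zero.

### 2.2 Advice, accuracy, and sample complexity

The advice is any symmetric matrix $\tilde A$ with zero diagonal. No advice on $a^*$ is needed. We call $\tilde A$ *$(s,h)$-accurate* if the entries of $A^*-\tilde A$ outside some set of at most $s$ pairs have $\ell_1$-norm at most $h$.

A learner receives $\tilde A$, $\lambda$ and $\epsilon$, and decides for itself when to stop sampling. It is *sound* if, for every $\theta^*\in\Theta_\lambda$ and **every** $\tilde A$, with probability at least $0.9$ it stops and returns a distribution within total variation distance $\epsilon$ of $P$.

Let $n^*(s,h)$ be the least $n$ for which some sound learner stops within $n$ samples, with probability at least $0.9$, whenever the advice is $(s,h)$-accurate.

### 2.3 Correcting the advice

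We regularize the contrast $A-\tilde A$ in $\ell_1$-norm, a technique used for regression by Bastani (2021), Li et al. (2022) and Tian and Feng (2023). The constraints below are of the kind used by Candès and Tao (2007) and Dudík et al. (2007). Let $\tau_n=16\sqrt{L/n}$.

**Algorithm 1 (Correction).** Input: $\tilde A$ and $n$ samples.

- *Exact version.* Minimize $\|A-\tilde A\|_1$ over $\theta\in\Theta_\lambda$ subject to
$$\max_{i,j}\big|\hat E[(x_i-\tanh\ell_i^\theta)z_j^{(i)}]\big|\le\tau_n,\qquad\max_{j<i}\big|\hat Ez_iz_j-E_\theta z_iz_j\big|\le\tau_n.\tag{2}$$
Return $\theta=0$ if this is infeasible.
- *Convex version.* Minimize over $\theta\in\Theta_\lambda$, to additive accuracy $\tau_n^2$,
$$\sum_i\hat E\big[\log\cosh\ell_i^\theta-x_i\ell_i^\theta\big]+4\tau_n\|A-\tilde A\|_1 .$$

### 2.4 Validating a candidate

We never estimate $s$ or $h$. Instead we test the corrected model on fresh data, in the learn-then-test manner of Acharya et al. (2015).

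Fix $\theta\in\Theta_\lambda$. Define a symmetric matrix $\Delta$ with zero diagonal, indexed by $0,\dots,p$, through
$$\Delta_{ij}=A^*_{ij}-A_{ij},\qquad\Delta_{i0}=\ell_i^*(\bar x)-\ell_i^\theta(\bar x)\qquad(i,j\ge1).$$
Its rows satisfy $\Delta_i^Tz=\ell_i^*-\ell_i^\theta$ for $i\ge1$. Moreover, $\log(P/P_\theta)$ differs by a constant from $f=\sum_{j<i}\Delta_{ij}z_iz_j$. Hence
$$J(\theta)=Ef-E_\theta f=\sum_{0\le j<i\le p}\Delta_{ij}\,(Ez_iz_j-E_\theta z_iz_j).\tag{3}$$
This identity also underlies the tests of Daskalakis et al. (2019).

Once the moments in (3) are replaced by estimates, we are left with a linear functional of $\Delta$. We estimate it by weighted residuals, as in residual balancing (Athey et al., 2018) and debiased logistic regression (Guo et al., 2021). The weights must balance the covariates almost exactly. They must also be uniformly small, to control the curvature of $\tanh$. A clipped form of the randomized Kaczmarz iteration (Strohmer and Vershynin, 2009) achieves both.

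Let $\phi(t)=\max\{-4,\min\{t,4\}\}$. The constants $c_0$ and $c_1$ come from Lemmas 2 and 4, and $C_0$ is sufficiently large.

**Algorithm 2 (Validation).** Input: $\theta$, $\epsilon$, and five fresh batches of size $n=n_0:=\lceil C_0pL/\epsilon^2\rceil$.

1. *Local step.* Compute $\hat M=\hat Ezz^T$ on batch 1. Let $\hat g_i$ and $\hat g_i'$ be the averages of $(x_i-\tanh\ell_i^\theta)z^{(i)}$ on batches 2 and 3. Reject if $\hat M$ is singular or if
$$U:=\sum_{i=1}^p\hat g_i^T\hat M^{-1}\hat g_i'>c_1\epsilon^2/2 .$$
2. *Moment step.* On batch 4, put $\delta_{ij}=\hat Ez_iz_j-E_\theta z_iz_j$ for $j<i$, and $\delta_{ij}=0$ otherwise. Reject if $\max|\delta_{ij}|>3\tau_n$.
3. *Global step.* Put $K=c_0n/L$ and $R_{i,0}=\delta_i\in\mathbb R^{p+1}$. For the samples $x_1,\dots,x_n$ of batch 5 in turn, and every $i\ge1$, set
$$w_{i,t}=\frac{|R_{i,t-1}|}{K}\,\phi\Big(\frac{R_{i,t-1}^Tz_t}{|R_{i,t-1}|}\Big),\qquad R_{i,t}=R_{i,t-1}-w_{i,t}z_t^{(i)},$$
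with $w_{i,t}=0$ if $R_{i,t-1}=0$. Accept if and only if
$$\hat J:=\sum_{t=1}^n\sum_{i=1}^pw_{i,t}\cosh^2\big(\ell_i^\theta(x_t)\big)\big(x_{t,i}-\tanh\ell_i^\theta(x_t)\big)\le\epsilon^2/2 .$$

### 2.5 Learning with advice

**Algorithm 3.** For $k=1,2,\dots$:

1. Run the exact version of Algorithm 1 on $2^kn_0$ fresh samples to obtain $\theta_k$.
2. Run Algorithm 2 on $\theta_k$ independently $20k+1$ times. If most runs accept, return $\theta_k$.

The *convex version* of Algorithm 3 uses the convex correction, and a validation run accepts as soon as it passes the local step.

## 3 Theory

Throughout, $0<\epsilon\le1$ and
$$\Psi(s,h)=\frac1{\epsilon^2}\min\Big\{p^2,\ p+s+\frac{h^2}{\epsilon^2}\Big\}.$$

### 3.1 Theory on learning with advice

**Theorem 1 (Upper bound).** *For every $\lambda$, Algorithm 3 is sound. If the advice is $(s,h)$-accurate, then with probability at least $0.9$ it stops within $C\,\Psi(s,h)\log p$ samples and returns $\hat\theta\in\Theta_\lambda$ with $J(\hat\theta)\le\epsilon^2$.*

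**Theorem 2 (Lower bound).** *For every $\lambda$ there is $\epsilon_0>0$ such that $n^*(s,h)\ge c\,\Psi(s,h)$ for all $\epsilon\le\epsilon_0$ and all $s,h\ge0$.*

**Remark 1.** One algorithm is therefore optimal up to $\log p$ for all $(s,h)$ at once. Advice with $s\lesssim p$ and $h\lesssim\epsilon\sqrt p$ is essentially as useful as exact advice. The benefit disappears at $s\asymp p^2$ or $h\asymp\epsilon p$.

The exact version is not a polynomial-time algorithm. The next result describes what we obtain efficiently.

**Theorem 3 (Polynomial time).** *For every $\lambda$, the convex version of Algorithm 3 can be run in time polynomial in $p$, $1/\epsilon$ and the size of the advice. If the advice is $(s,h)$-accurate, then with probability at least $0.9$ it stops within $C\,\Psi(s,h)\log p$ samples, and*
$$D(\hat\theta)\le\epsilon^2,\qquad\|\hat A-A^*\|_2\le C\epsilon .$$
*If $\lambda<1$, then also $\mathrm{TV}(P,P_{\hat\theta})\le C\epsilon$.*

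### 3.2 Theory on validation

**Theorem 4 (Validation).** *Assume (1), and let $\theta\in\Theta_\lambda$.*

1. *If $J(\theta)\ge\epsilon^2$, then Algorithm 2 rejects with probability at least $0.95$.*
2. *If $D(\theta)\le c_2\epsilon^2$, $J(\theta)\le\epsilon^2/4$ and $\max_{j<i}|Ez_iz_j-E_\theta z_iz_j|\le2\tau_{n_0}$, then it accepts with probability at least $0.95$.*

*In particular, for every $\lambda$, $O(p\log p/\epsilon^2)$ samples suffice to distinguish $\theta^*=\theta$ from $\mathrm{TV}(P,P_\theta)\ge\epsilon$.*

**Remark 2.** The first part of the proof of Theorem 2 shows that this test is optimal up to $\log p$. The global step is what gives the linear rate. With $n$ samples, the first two steps certify $\|\Delta\|_2\lesssim\sqrt{p/n}$ and moment errors of order $\tau_n$. Applying Cauchy–Schwarz to (3) would then require about $p^{3/2}/\epsilon^2$ samples.

The only expensive operation in Algorithm 2 is evaluating the moments $E_\theta z_iz_j$. Above width 1, no test with a comparable sample size is efficient.

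**Theorem 5 (Computational threshold).**

1. *If $\lambda<1$, there is a polynomial-time identity test with $O(p\log p/\epsilon^2)$ samples.*
2. *Fix $\lambda>1$ and $\gamma>0$. Suppose a polynomial-time algorithm receives $\theta\in\Theta_\lambda$ and $p^{2-\gamma}$ samples from some $P_{\theta^*}$ with $\theta^*\in\Theta_\lambda$. If it distinguishes $\theta^*=\theta$ from $\mathrm{TV}(P_{\theta^*},P_\theta)\ge1/2$ with probability at least $2/3$, then NP = RP.*

**Remark 3.** Hiding a hard instance in the reference model follows Bezáková et al. (2020), and clique gadgets were used by Galanis et al. (2024). Here both models have constant width, so a sufficiently large polynomial sample makes testing easy. Theorems 4 and 5 thus give a nearly quadratic gap between the statistical and the computational sample size. Risteski and Vuong (2026) establish a computational transition for the different task of learning to sample.

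## 4 Discussions

We have determined, up to a logarithm, how many samples untrusted advice can save in learning an Ising model of bounded width. Some questions remain. Theorem 5 rules out efficient validation above width 1, but not every efficient learner, since a learner might modify the advice without deciding whether it was correct. We have not settled that question or the running time at $\lambda=1$. We have also not optimized the dependence on $\lambda$. Finally, our balancing step uses more samples than a local field has coefficients, so higher-order Markov random fields appear to need another method.

# Supplementary Materials

In Lemmas 1–5 we fix $\bar x$ satisfying (1), and write $D=D(\theta)$ and $J=J(\theta)$. Put $M=Ezz^T$ and $\xi_i=x_i-\tanh\ell_i^*$. Note that $|z|^2\le5p$.

For a function $G$ on the cube, let $\partial_iG=\frac12(G|_{x_i=1}-G|_{x_i=-1})$. Since $G$ is affine in $x_i$,
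$$E[\xi_iG\mid x_{-i}]=\operatorname{sech}^2(\ell_i^*)\,\partial_iG.\tag{4}$$

## S.1 Some lemmas

The first lemma is a variance bound for pseudo-likelihood scores, of the type used by Chatterjee (2007) and Dagan et al. (2021).

**Lemma 1.** *If each function $w_i$ does not depend on $x_i$, then*
$$E\Big(\sum_i\xi_iw_i\Big)^2\le(1+2\lambda)\sum_iEw_i^2+(1+8\lambda)\sum_{i\ne j}E(\partial_jw_i)^2 .$$

**Lemma 2.** *There is $c_0\in(0,1]$ such that $E[u^Tz\,\phi(u^Tz)]\ge c_0$ for every unit vector $u\in\mathbb R^{p+1}$. Consequently,*
$$M\succeq c_0I,\qquad\|\Delta\|_2^2\le\sum_{i\ge1}|\Delta_i|^2\le D/c_0,\qquad Ef^2\le CpD.\tag{5}$$
*If $n\ge CpL$, then $M/2\preceq\hat M\preceq2M$ with probability at least $0.995$.*

**Lemma 3.** *Let the advice be $(s,h)$-accurate, let $n\ge CpL$, and put $\tau=\tau_n$. With probability at least $0.99$, the output of either version of Algorithm 1 satisfies*
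$$D\le C\{(p+s)\tau^2+h\tau\}.$$
*For the exact version, on the same event, $J$ obeys this bound too and $\max_{j<i}|Ez_iz_j-E_\theta z_iz_j|\le2\tau$.*

**Lemma 4.** *There are $c_1>0$ and $c_2\in(0,1]$ such that the following holds for large $C_0$. With probability at least $0.98$, the local step rejects if $D\ge\epsilon^2$, and passes if $D\le c_2\epsilon^2$.*

**Lemma 5.** *Let $\kappa=pL/n\le c_0^2/80$, and let $\mathcal G$ be the event that the moment step passes. Then*
$$E\big[|\hat J-J|\,1_{\mathcal G}\big]\le C\sqrt\kappa\,\big(\sqrt\kappa+\sqrt D+D\big).$$

**Lemma 6.** *There is an absolute constant $r_0>0$ such that zero-field models with $\|A\|_2,\|A'\|_2\le r_0$ satisfy*
$$\mathrm{TV}(P_A,P_{A'})\ge\|A-A'\|_2/20,\qquad\mathrm{KL}(P_A\|P_{A'})\le C\|A-A'\|_2^2 .$$

## S.2 Proof of lemmas

### S.2.1 Proof of Lemma 1

The diagonal terms sum to at most $\sum_iEw_i^2$.

For $i\ne j$, condition on all other coordinates, and write $w_i=\alpha+\beta x_j$ and $w_j=\alpha'+\beta'x_i$. Since $\tanh$ is 1-Lipschitz, $|\partial_j\xi_i|\le|A^*_{ij}|$. Apply (4) in coordinate $j$ to $G=\xi_i$ and $G=\xi_ix_i$, and in coordinate $i$ to $G=\xi_jx_j$. This bounds the conditional means of $\xi_i\xi_j$, $\xi_i\xi_jx_i$ and $\xi_i\xi_jx_j$ by $|A^*_{ij}|$ in absolute value. The conditional mean of $|\xi_i\xi_j|$ is at most 1.

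Thus the conditional mean of $\xi_iw_i\xi_jw_j$ is at most
$$|A^*_{ij}|(|\alpha|+|\beta|)(|\alpha'|+|\beta'|)+|\beta\beta'| .$$
Here $\beta=\partial_jw_i$ and $(|\alpha|+|\beta|)^2\le(|w_i|+2|\beta|)^2\le2w_i^2+8\beta^2$. Bound each product by the average of the two squares. Summing over $i\ne j$ and using $\sum_j|A^*_{ij}|\le\lambda$ gives the claim. ∎

### S.2.2 Proof of Lemma 2

Write $u=(u_0,u')$, $T=u^Tz$ and $\varrho=E[T\phi(T)]$. We may assume $\varrho\le2$. Since $E\phi(T)^2\le\varrho$, we have $P(|T|\le2)\ge1/2$.

By monotonicity, $u_j\partial_j\phi(T)\ge0$. When $|T|\le2$, flipping $x_j$ keeps $T$ in $[-4,4]$, so $u_j\partial_j\phi(T)=u_j^2$. By (4), Cauchy–Schwarz and Lemma 1,
$$\tfrac12\operatorname{sech}^2(\lambda)\,|u'|^2\le E\Big[\phi(T)\sum_{j\ge1}u_j\xi_j\Big]\le C\sqrt\varrho\,|u'| .$$
Hence $|u'|\le C\sqrt\varrho$. Next, $|T|\le|\phi(T)|+T\phi(T)/4$, so (1) gives
$$|u_0|\le|ET|+|u'|\le\sqrt\varrho+\varrho/4+|u'| .$$
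Therefore $1=|u|\le C\sqrt\varrho$, which proves the first claim.

As $T^2\ge T\phi(T)$, we get $M\succeq c_0I$. The second bound in (5) follows from $D=\sum_{i\ge1}\Delta_i^TM\Delta_i$. The third follows by applying Cauchy–Schwarz to
$$2f=\sum_{i\ge1}z_i(\Delta_i^Tz+\Delta_{i0}).$$
Finally, $z^TM^{-1}z\le5p/c_0$. By the matrix Chernoff inequality (Tropp, 2012), $M/2\preceq\hat M\preceq2M$ fails with probability at most $2(p+1)e^{-cn/p}$. ∎

### S.2.3 Proof of Lemma 3

At $\theta^*$, each quantity in (2) is a centered average of variables in $[-4,4]$. By Hoeffding's inequality, $\theta^*$ violates (2) with probability at most $4p(p+1)e^{-8L}<0.005$. We work on the event that $\theta^*$ satisfies (2) and $\hat M\succeq M/2$.

Let $S$ consist of the exceptional pairs of the advice and the $p$ pairs $(i,0)$. The triangle inequality and (5) give
$$\|A^*-\tilde A\|_1-\|A-\tilde A\|_1\le\|\Delta_S\|_1-\|\Delta_{S^c}\|_1+2h,\qquad\|\Delta_S\|_1\le C\sqrt{(p+s)D}.\tag{6}$$

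*Exact version.* Both $\theta$ and $\theta^*$ satisfy (2), and their local fields lie in $[-\lambda,\lambda]$. Hence
$$\tfrac12\operatorname{sech}^2(\lambda)D\le\sum_i\hat E\big[(\tanh\ell_i^*-\tanh\ell_i^\theta)\Delta_i^Tz\big]\le4\tau\|\Delta\|_1 .$$
By optimality, the first expression in (6) is nonnegative. Therefore
$$\|\Delta\|_1\le2\|\Delta_S\|_1+2h\le C\sqrt{(p+s)\tau\|\Delta\|_1}+2h .$$
This gives $\|\Delta\|_1\le C\{(p+s)\tau+h\}$, and the bound on $D$ follows. The moment bound follows from (2). Then (3) gives $J\le2\tau\|\Delta\|_1$.

*Convex version.* By Taylor's theorem, the unpenalized loss at $\theta$ exceeds that at $\theta^*$ by at least $cD-2\tau\|\Delta\|_1$. Approximate optimality and (6) yield
$$cD\le6\tau\|\Delta_S\|_1+8h\tau+\tau^2\le C\tau\sqrt{(p+s)D}+8h\tau+\tau^2 .$$
Solving for $D$ finishes the proof. ∎

### S.2.4 Proof of Lemma 4

Condition on a first batch with $M/2\preceq\hat M\preceq2M$, and put $W=\hat M^{-1}$. Let $\eta_i=\tanh\ell_i^*-\tanh\ell_i^\theta$, so that
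$$|\eta_i|\le|\Delta_i^Tz|,\qquad\eta_i\,\Delta_i^Tz\ge\operatorname{sech}^2(\lambda)(\Delta_i^Tz)^2 .$$
By (5), every vector $u$ satisfies
$$E(u^Tz^{(i)})^2\le2u^TMu+8u_i^2\le Cu^TMu.\tag{7}$$
Define vectors in $\mathbb R^{p(p+1)}$ by $V_1=(\xi_iW^{1/2}z^{(i)})_i$ and $V_2=(\eta_iW^{1/2}z^{(i)})_i$. Then $U$ is the inner product of two independent sample means of $V=V_1+V_2$.

*Mean.* Since $EV_1=0$, we have $EU=|EV|^2=\sum_ig_i^TWg_i$, where $g_i=E[\eta_iz^{(i)}]$. We use
$$g_i^TM^{-1}g_i=\sup_{u\ne0}\frac{(u^Tg_i)^2}{u^TMu}.$$
Cauchy–Schwarz and (7) bound this above by $CE(\Delta_i^Tz)^2$. The choice $u=\Delta_i$ bounds it below by $cE(\Delta_i^Tz)^2$. Thus $c_1D\le EU\le C_1D$ for constants $c_1\le C_1$.

*Variance.* Let $\Gamma=\operatorname{Cov}(V)$ and $\Gamma_k=EV_kV_k^T$, so that $\Gamma\preceq2\Gamma_1+2\Gamma_2$. Given vectors $v_i$, put $w_i=v_i^TW^{1/2}z^{(i)}$. By (5) and (7),
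$$Ew_i^2+\sum_j(\partial_jw_i)^2\le C|v_i|^2 .$$
Lemma 1 therefore gives $\|\Gamma_1\|_{\rm op}\le C$, and so $\|\Gamma_1\|_F\le Cp$. Also $\operatorname{tr}\Gamma_2\le CpD$. Consequently,
$$\operatorname{Var}U=\frac2n(EV)^T\Gamma(EV)+\frac{\|\Gamma\|_F^2}{n^2}\le C\frac{D(1+pD)}n+C\frac{p^2(1+D)^2}{n^2}\le\frac C{C_0}(D+\epsilon^2)^2 .$$

For large $C_0$, Chebyshev's inequality gives $|U-EU|\le c_1(D+\epsilon^2)/8$ with probability at least $0.99$. If $D\ge\epsilon^2$, this implies $U\ge3c_1\epsilon^2/4$. If $D\le c_2\epsilon^2$ with $c_2=c_1/(4C_1)$, it implies $U\le c_1\epsilon^2/2$. ∎

### S.2.5 Proof of Lemma 5

By (3), $\sum_i\Delta_i^T\delta_i-J=\hat Ef-Ef$, where the average is over batch 4. By (5), its expected absolute value is at most $C\sqrt{pD/n}$. It remains to compare $\hat J$ with $\sum_i\Delta_i^T\delta_i$.

Condition on a fourth batch in $\mathcal G$. Then $|\delta_i|\le b:=48\sqrt\kappa$ for all $i$.

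Coordinate $i$ of $R_{i,t}$ is always zero. Hence, given the earlier samples, $w_{i,t}$ does not depend on $x_{t,i}$. Since $K\ge80p/c_0$, Lemma 2 gives
$$E\big[|R_{i,t}|^2\mid x_1,\dots,x_{t-1}\big]\le\Big(1-\frac{2c_0}K+\frac{80p}{K^2}\Big)|R_{i,t-1}|^2\le\Big(1-\frac{c_0}K\Big)|R_{i,t-1}|^2 .$$
Therefore
$$E|R_{i,t}|^2\le b^2(1-c_0/K)^t.\tag{8}$$

By Taylor's theorem,
$$\cosh^2(\ell_i^\theta)(x_i-\tanh\ell_i^\theta)=\cosh^2(\ell_i^\theta)\,\xi_i+\Delta_i^Tz+\rho_i,\qquad|\rho_i|\le C(\Delta_i^Tz)^2 .$$
Also $\sum_tw_{i,t}z_t^{(i)}=\delta_i-R_{i,n}$ and $\Delta_{ii}=0$. We obtain
$$\hat J-\sum_i\Delta_i^T\delta_i=-\underbrace{\sum_i\Delta_i^TR_{i,n}}_{\rm(I)}+\underbrace{\sum_{t,i}w_{i,t}\rho_i(x_t)}_{\rm(II)}+\underbrace{\sum_{t,i}w_{i,t}\cosh^2(\ell_i^\theta(x_t))\,\xi_i(x_t)}_{\rm(III)} .$$

*Term (I).* Since $(1-c_0/K)^n\le e^{-L}\le1/p$, (8) gives $E\sum_i|R_{i,n}|^2\le b^2$. By (5), $E|{\rm(I)}|\le Cb\sqrt D$.

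*Term (II).* We have $|w_{i,t}|\le4|R_{i,t-1}|/K$, and $R_{i,t-1}$ is independent of $x_t$. Hence
$$E|{\rm(II)}|\le\frac{CbD}K\sum_{t\ge0}(1-c_0/K)^{t/2}\le CbD .$$

*Term (III).* This is a sum of martingale differences in $t$. Given the past, regard $\tilde w_i=w_{i,t}\cosh^2\ell_i^\theta$ as a function of $x_t$, and abbreviate $R=R_{i,t-1}$. This function does not depend on $x_{t,i}$, and
$$|\tilde w_i|\le\frac{C|R|}K,\qquad|\partial_j\tilde w_i|\le\frac{C(|R_j|+|A_{ij}||R|)}K .$$
Since $\sum_jA_{ij}^2\le\lambda^2$, Lemma 1 bounds the conditional variance of the $t$-th difference by $C\sum_i|R_{i,t-1}|^2/K^2$. Summing with (8) gives
$$E{\rm(III)}^2\le Cpb^2/K\le C\kappa b^2 .$$
Adding the four errors proves the lemma. ∎

### S.2.6 Proof of Lemma 6

Function norms here refer to the uniform distribution. The polynomial $g_A=\sum_{j<i}A_{ij}x_ix_j$ has $\|g_A\|_{L^2}=\|A\|_2$. Hypercontractivity (O'Donnell, 2014, Chapter 9) gives $\|g_A\|_{L^r}\le(r-1)\|A\|_2$ for $r\ge2$.

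Two facts follow. By Hölder's inequality, $\|g_A\|_{L^1}\ge\|A\|_2/9$. By expanding the exponential, the density $q_A$ of $P_A$ satisfies $\|q_A-1\|_{L^2}\le C\|A\|_2$ when $\|A\|_2$ is small.

Let $g=g_{A-A'}$, and let $q_t$ be the density at $A'+t(A-A')$. Then $\dot q_t=(g-E_tg)q_t$, so
$$\|\dot q_t-g\|_{L^1}\le2\|g\|_{L^2}\|q_t-1\|_{L^2}\le Cr_0\|g\|_{L^2}.$$
Integrating over $t\in[0,1]$ gives $2\,\mathrm{TV}\ge(1/9-Cr_0)\|g\|_{L^2}\ge\|g\|_{L^2}/10$ for small $r_0$. Finally,
$$\mathrm{KL}\le\int_0^1\operatorname{Var}_t(g)\,dt\le\|g\|_{L^4}^2\sup_t\|q_t\|_{L^2}\le C\|g\|_{L^2}^2 .\qquad∎$$

## S.3 Proof of theorems

### S.3.1 Proof of Theorem 4

If $D\ge\epsilon^2$, the local step rejects with probability at least $0.98$, by Lemma 4.

If $D\le\epsilon^2$, the bound in Lemma 5 is at most $C\epsilon^2/\sqrt{C_0}$. For large $C_0$, Markov's inequality shows that with probability at least $0.99$, either the moment step rejects or $|\hat J-J|\le\epsilon^2/4$. This proves part 1.

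Under the conditions of part 2, the local step passes with probability at least $0.98$. The moment step passes with probability at least $0.99$, by Hoeffding's inequality. Together with the preceding event, these give $\hat J\le\epsilon^2/2$ and acceptance with probability at least $0.96$.

The parameter $\theta=\theta^*$ meets the conditions of part 2, and $\mathrm{TV}\ge\epsilon$ implies $J\ge\epsilon^2$. This gives the identity test. ∎

### S.3.2 Proof of Theorem 1

Assume (1). Call stage $k$ *faulty* if $\theta_k$ falls under one of the two parts of Theorem 4 and the majority takes the opposite decision. By Hoeffding's inequality, this has probability at most $e^{-6k}$. Hence no stage is faulty with probability at least $0.99$. On that event, any returned parameter has $J\le\epsilon^2$.

Let $k^*$ be the first stage with
$$2^{k^*}n_0\ge C_2L\Big(\frac{p+s}{\epsilon^2}+\frac{h^2}{\epsilon^4}\Big).$$
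For large $C_2$, Lemma 3 shows that $\theta_{k^*}$ meets the conditions of part 2 with probability at least $0.99$. The algorithm then stops by stage $k^*$, having used at most
$$100p+\sum_{k\le k^*}\{2^k+5(20k+1)\}n_0\le C2^{k^*}n_0$$
samples. The total failure probability, including that of (1), is at most $0.03$.

Every advice matrix is $(p^2,0)$-accurate. This gives both the minimum in $\Psi$ and soundness. ∎

### S.3.3 Proof of Theorem 2

Give the advice $\tilde A=0$ to a sound learner that attains sample size $n$. Take $\epsilon_0$ small enough that $60\epsilon_0\le\min\{r_0,1,\lambda/2\}$. All models below have zero field.

*The cost of checking.* We use random matchings, as in Canonne et al. (2017) and Daskalakis et al. (2019). Let $q=\lfloor p/2\rfloor$. For a permutation $\pi$ of $[q]$, let $P_\pi$ have weight $\eta=60\epsilon/\sqrt q$ on each pair $(i,q+\pi(i))$. By Lemma 6, $\mathrm{TV}(P_\pi,P_0)\ge3\epsilon$.

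Consider the event that the learner stops within $n$ samples and returns a distribution $\epsilon$-close to $P_0$. Under $P_0$ the advice is exact, so this event has probability at least $0.8$. Under every $P_\pi$, soundness bounds its probability by $0.1$. Thus $P_0^n$ and $\bar P=E_\pi P_\pi^n$ are at total variation distance at least $0.7$.

With $t=\tanh\eta$, the density of $P_\pi$ is $\prod_i(1+tx_ix_{q+\pi(i)})$. The inner product of two such densities is
$$\prod_{\sigma}(1+t^{2|\sigma|})\le\exp(t^2F+qt^4),$$
where $\sigma$ ranges over the cycles of $\pi^{-1}\pi'$ and $F$ counts its fixed points. For uniform permutations, $E\binom Fk\le1/k!$. Put $y=nt^2$. Since $qt^2\le1$,
$$1+\chi^2(\bar P\|P_0^n)\le\exp(y+e^y-1).$$
If $y\le0.1$, the total variation distance is below $1/4$, a contradiction. Hence $n\ge cp/\epsilon^2$.

*The cost of correcting.* We use a packing as in Devroye et al. (2020). Now let $q\le p$ be the largest integer with
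$$m:=\binom q2\le\max\{s,\ h^2/(60\epsilon)^2\}.$$
If $m<20$, the first bound already suffices. Otherwise, put weights $\pm60\epsilon/\sqrt m$ on a clique of size $q$. These models have width at most $\lambda$, and the advice is $(s,h)$-accurate for each of them.

The Gilbert–Varshamov bound provides at least $e^{m/8}$ sign patterns at pairwise Hamming distance at least $m/4$. By Lemma 6, their models are $3\epsilon$-separated and have pairwise divergences at most $C\epsilon^2$. The learner identifies the true one from $n$ samples with probability at least $0.8$. Fano's inequality gives $n\ge cm/\epsilon^2$.

The two bounds together give $n\ge c\Psi(s,h)$. ∎

### S.3.4 Proof of Theorem 3

Repeat the proof of Theorem 1, using Lemma 4 in place of Theorem 4 and the convex case of Lemma 3. This gives the sample bound and $D(\hat\theta)\le\epsilon^2$. The bound on $\|\hat A-A^*\|_2$ follows from (5).

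We may cut the algorithm off at the stage $k^*$ corresponding to $(s,h)=(p^2,0)$. It then solves polynomially many explicit convex programs to inverse-polynomial accuracy.

For $\lambda<1$, we use approximate tensorization of entropy under Dobrushin's condition (Marton, 2019; Götze et al., 2019). It states that for every $\theta\in\Theta_\lambda$ and every distribution $Q$ on the cube,
$$\mathrm{KL}(Q\|P_\theta)\le C\sum_iE_Q\,\mathrm{KL}\big(Q(\cdot\mid x_{-i})\,\|\,P_\theta(\cdot\mid x_{-i})\big).$$
Two spins with fields $\ell$ and $\ell'$ have divergence at most $(\ell-\ell')^2/2$. Taking $Q=P$ and applying Pinsker's inequality gives
$$\mathrm{TV}(P,P_\theta)^2\le CD(\theta).\tag{9}$$
This proves the last claim. ∎

### S.3.5 Proof of Theorem 5

Part 1 follows from (9) and Lemma 4, applied with $c\epsilon$ in place of $\epsilon$.

For part 2, assume without loss of generality that $\gamma\le1$ is rational. We reduce from deciding whether a graph $G$ on $q$ vertices has an independent set of size $k$, where $1\le k\le q$. Asymptotic notation refers to $q\to\infty$.

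*Step 1: two quadratic functions.* Take a variable $b_v$ for each vertex and two further variables $b_*$ and $b_\circ$. Define
$$F(b)=2\sum_vb_v-4\sum_{uv\in G}b_ub_v-4(1-b_*)\sum_vb_v-(2k-1)b_*-3qb_\circ,$$
$$F'(b)=F(b)-3q(b_*-b_\circ)^2 .$$
Consider $b\in\{0,1\}^{q+2}$. Both functions vanish at $b=0$. If $b_*=0$ and $b\ne0$, then $F\le-2$. The maximum of $F$ subject to $b_*=1$ is $2\alpha(G)-2k+1$, where $\alpha(G)$ is the independence number. Hence:

- on a NO instance, $F(b)\le-1$ for all $b\ne0$;
- on a YES instance, $F(b)\ge1$ for some $b$;
- on every instance, $F'(b)\le-1$ for all $b\ne0$.

*Step 2: two Ising models.* Put $\omega=\gamma/12$, $N=\lceil q^{3/\omega}\rceil$ and $t=\lceil N^\omega\rceil$. Give each variable a block of $N$ spins, so that $p=(q+2)N$.

Fix a rational $\beta\in(1,\lambda)$. Under a measure $\nu$, let the blocks be independent, each with law proportional to $\exp(\beta Nm^2/2)$, where $m$ is its average spin. Let $m_\beta>0$ solve $m=\tanh(\beta m)$. The sum of $\beta m^2/2$ and the binary entropy of $(1+m)/2$ has exactly two maximizers, $\pm m_\beta$, and both are nondegenerate. The entropy bounds for binomial coefficients therefore give
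$$\nu\big(\big||m|-m_\beta\big|>u\big)\le CN^2e^{-cNu^2}.\tag{10}$$

Let $b(x)$ have coordinate $(1+m/m_\beta)/2$ for each block. Replacing $m_\beta$ here by a rational number within $1/N$ affects none of the estimates below. Define
$$P_\theta\propto\nu\,e^{tF(b(x))},\qquad P_{\theta'}\propto\nu\,e^{tF'(b(x))}.$$
Both are Ising models of width at most $\beta+Ctq/N\le\lambda$.

*Step 3: their phases.* Put $u=N^{\omega-1/2}$. Let $\mathcal T$ be the event that every block has $||m|-m_\beta|\le u$. The exponents $tF$ and $tF'$ are bounded in absolute value by $Ctq^2\le CN^{5\omega/3}$. By (10), both models give $\mathcal T^c$ probability at most $e^{-cN^{2\omega}}$.

The signs of the block averages divide $\mathcal T$ into $2^{q+2}$ cells of equal $\nu$-mass, one for each Boolean vector $b$. On the cell of $b$, the exponents differ from $tF(b)$ and $tF'(b)$ by at most $Ctq^2u=o(1)$.

Let $\mathcal V$ be the cell of $b=0$. Since $q=o(t)$, Step 1 gives:

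- $P_{\theta'}(\mathcal V^c)\le e^{-ct}$ on every instance;
- $P_\theta(\mathcal V^c)\le e^{-ct}$ on a NO instance;
- $P_\theta(\mathcal V)\le e^{-ct}$ on a YES instance.

*Step 4: the reduction.* Let $Q=P_\theta(\cdot\mid\mathcal V)$ and $Q'=P_{\theta'}(\cdot\mid\mathcal V)$. On $\mathcal V$,
$$0\le t(F-F')\le Ctqu^2\le CN^{10\omega/3-1}.$$
An exponential tilt by a function of range $r$ has divergence at most $r^2/8$. Thus $\mathrm{KL}(Q\|Q')\le CN^{20\omega/3-2}$. Since $n=p^{2-\gamma}\le CN^{2+2\omega/3-12\omega}$, we get $n\,\mathrm{KL}(Q\|Q')=o(1)$.

We can sample $Q$ in polynomial time with exponentially small error. Indeed, under $\nu(\cdot\mid\mathcal V)$ the blocks are independent, and each block average has an explicit law on at most $N+1$ values. The density of $Q$ relative to this measure is $e^{o(1)}$, so rejection sampling applies.

Run the assumed test on $\theta$ and $n$ samples from $Q$.

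- On a NO instance, the samples are $o(1)$-close in total variation to $P_\theta^n$. The test accepts with probability at least $2/3-o(1)$.
- On a YES instance, they are $o(1)$-close to $P_{\theta'}^n$, and $\mathrm{TV}(P_\theta,P_{\theta'})=1-o(1)$. The test rejects with probability at least $2/3-o(1)$.

Hence NP ⊆ BPP, which implies NP = RP. ∎
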